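# Efficient Conditional Variance Estimation with an Unknown Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent observations with a scalar covariate, we construct one estimator of the conditional variance that is asymptotically as accurate as if the likelihood were known. Suppose that the conditional law of the response moves in a smooth regular parametric family, along a curve in a Sobolev ball of integer order $\beta$. Suppose also that it has a bounded moment of order greater than $(4\beta+2)/(\beta+1)$, which is $10/3$ for $\beta=2$. Without knowing the family, its dimension or $\beta$, the estimator attains the minimax mean integrated squared error of a statistician who knows them, including the constant. The family need not be of location-scale type, and the fourth moment may be infinite. Below this moment threshold no estimator has the same property. Our estimator also attains the minimax rate when no family is assumed. The efficiency theorem extends to the regression function.

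**Keywords.** Adaptation, aggregation, conditional variance, Fisher information, heavy tails, Pinsker constant, transformation.

**Short title.** Unknown Likelihood.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ takes values in $[0,1]$. With $m(x)=E(Y|X=x)$ and $\sigma^2(x)=Var(Y|X=x)$, the data satisfy
$$Y_i=m(X_i)+\sigma(X_i)\,\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\quad Var(\varepsilon_i|X_i)=1. \tag{1.1}$$
Nothing in (1.1) makes $\varepsilon_i$ independent of $X_i$.

Estimators of $\sigma^2$ differ mainly in which function of the data they smooth. The local linear estimator of Fan and Yao (1998) and the local normal likelihood estimator of Yu and Jones (2004) use squared residuals, and their variances are proportional to $\bar\lambda^2=Var(\varepsilon^2)$. Chen, Cheng and Peng (2009) smoothed the logarithms of the squared residuals and transformed back with one global constant. This replaces $\bar\lambda^2$ by $\lambda^2=Var(\log\varepsilon^2)$, which is smaller for sufficiently heavy tails, and they suggested that the method may survive an infinite fourth moment. The gain depends on $d(x)=\exp E(\log\varepsilon^2|X=x)$ being constant. In general the population version of their estimator is $\sigma^2(x)d(x)E\{1/d(X)\}$. Two questions follow. How much can the best transformation gain? Can that gain be had without a structural assumption that may be false?

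If the conditional law is $P_{\theta(x)}$ for a known one-parameter family, the best transformation is given by the score. The minimax risk is then that of Pinsker (1980), with the inverse Fisher information in place of the noise variance; see Efromovich (1996). For the regression function, Linton and Xiao (2007) and Jin, Su and Xiao (2015) adapted to an unknown error density in location and location-scale models. Recently Young, Shah and Samworth (2026) adapted a local polynomial estimator to the conditional error distribution without assuming independence or symmetry. These methods use the location score of the errors. That is not the score of the model when, for example, skewness or tail weight changes together with the target. We know of no earlier estimator that attains the exact minimax constant across unrelated families.

We show that one estimator does so for every smooth regular finite-dimensional family, under integrated squared error and Sobolev smoothness of integer order $\beta$. The moment requirement is a bounded moment of some order
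$$\tau>\tau_\beta:=\frac{4\beta+2}{\beta+1}.$$
Note that $\tau_\beta<4$. Thus knowledge of the likelihood has no first-order value above this threshold. Below the threshold it can improve the rate.

The idea is to smooth many transformations of the response at many bandwidths, and to regress squared differences from a small held-out sample on the resulting curves. The function $\sigma^2$ has about $n^{1/(2\beta+1)}$ effective parameters. A power of $\log n$ coefficients is enough to choose a transformation for each region and each frequency band, so the choice costs nothing to first order.

Here is the construction, for large $n$. Put $\ell=\lceil\log n\rceil$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[0,1]$.

*Step 1: binning.* Hold out $\ell^2$ groups of $n'=\lfloor n/\ell^3\rfloor$ observations each, and call the rest the main sample. Divide $[0,1]$ into dyadic bins of width $w\in[\ell^5/n,2\ell^5/n)$. For a function $\psi(y)$, let $Z\psi$ be the step function equal in each bin to the average of $\psi(Y_i)$ over the main sample. For a function $g(y,y')$, form disjoint pairs within each bin in order of index, and let $Zg$ be the bin average of $g$ over these pairs. Empty averages are zero. Define $Z^{(j)}g$ in the same way from the $j$th held-out group.

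*Step 2: transformations.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\chi_s(y)=\chi(2^{-s/2}y)$ for $s\ge0$, $\chi_{-1}=0$, and
$$g(y,y')=\tfrac12(y-y')^2,\qquad g_s(y,y')=g(y,y')\{\chi_s(y)\chi_s(y')-\chi_{s-1}(y)\chi_{s-1}(y')\}.$$
Our list of transformations consists of $y$, $y^2$, $(\arctan y)^j$ for $0\le j\le\ell$, $g$, and $g_s$ for $0\le s\le2\ell$.

*Step 3: smoothing.* Let $W^b$ be the $L_2$-Sobolev space of integer order $b$. There is an orthonormal basis $e^b_0,e^b_1,\dots$ of $L_2[0,1]$ such that
$$\|u^{(b)}\|^2=\sum_{i\ge0}\kappa_{b,i}\langle u,e_i^b\rangle^2\qquad(u\in W^b). \tag{1.2}$$
Here $\kappa_{b,i}=0$ for $i<b$, $\kappa_{b,i}>0$ for $i\ge b$, and $\kappa_{b,i}\sim(\pi i)^{2b}$; see Kolmogorov (1936), and Nussbaum (1985) for the statistical use of such bases. Let $e^b_{J,i}$ be this basis rescaled to an interval $J$ and extended by zero. Put $\Pi^b_{J,t}u=\sum_{i<t}\langle u,e^b_{J,i}\rangle e^b_{J,i}$.

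Let $\mathcal V$ be the linear span of all curves $\Pi^b_{J,t}Z\varphi$, where $\varphi$ is in our list, $1\le b\le\ell$, $J$ is a dyadic interval of length at least $1/\ell$, and
$$t\in\mathcal T=\{(1+1/\ell)^j:0\le j\le2\ell^2\}.$$
Then $\dim\mathcal V=O(\ell^5)$.

*Step 4: combination.* Project each $Z^{(j)}g$ orthogonally onto $\mathcal V$. Among these $\ell^2$ projections, select one that is the centre of the smallest ball containing more than half of them. Truncate its values to $[1/n,n]$. The result is our estimator $\widehat\sigma^2$. It is positive, and it uses no information about the model.

Several ingredients are borrowed. Step 4 is linear aggregation (Nemirovski, 2000), and Rigollet and Tsybakov (2007) used aggregation to reach Pinsker's constant in density estimation. The selection rule goes back to Nemirovski and Yudin (1983). Learning a matrix filter in each frequency band is related to Efron and Morris (1972) and to its blockwise version for Gaussian sequences (Matsuda, 2024). For squared differences see Wang, Brown, Cai and Levine (2008). Our proof smooths large observations more heavily than small ones, a device used in image rendering by Rushmeier and Ward (1994).

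Section 2 states the efficiency theorem. Section 3 treats models without a parametric family. Section 4 shows that $\tau_\beta$ cannot be lowered and gives the result for the regression function. Section 5 contains the proofs.

## 2 Asymptotic Efficiency

Fix an integer $\beta\ge1$ and a moment order $\tau$. For $\phi\in C^\beta(\mathbb R)$ put
$$\|\phi\|_*=\max_{0\le j\le\beta}\ \sup_y|\phi^{(j)}(y)|\,(1+|y|)^{j-\tau}.$$
We use the following conditions.

**(C1)** $X$ has a continuous positive density $p$ on $[0,1]$.

**(C2)** $\{P_\vartheta:\vartheta\in U\}$ is a family of laws on $\mathbb R$, with $U\subset\mathbb R^k$ open and with densities $f_\vartheta$ relative to a $\sigma$-finite measure $\mu$. The map $\vartheta\mapsto\sqrt{f_\vartheta}$ is continuously differentiable in $L_2(\mu)$, and the Fisher information $I(\vartheta)$ is nonsingular.

**(C3)** Whenever $\|\phi\|_*<\infty$, the function $\vartheta\mapsto\int\phi\,dP_\vartheta$ belongs to $C^\beta(U)$. On each compact set its derivatives of orders $0,\dots,\beta$ are bounded by a constant times $\|\phi\|_*$.

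**(C4)** Given $X=x$, the law of $Y$ is $P_{\theta(x)}$, where $\theta$ belongs to
$$\mathcal W=\big\{\theta^\circ+h:\ h(x)\in K\text{ for all }x,\ \ \|h_j^{(\beta)}\|^2\le Q_j\text{ for }j=1,\dots,k\big\}.$$
Here $\theta^\circ$ and $h$ have components in $W^\beta$, and $Q_j>0$. The set $K$ is compact and convex with $0$ in its interior, and $\theta^\circ(x)+K\subset U$ for all $x$.

A constant $\theta^\circ$ gives a Sobolev ball with restricted range. A small $K$ gives a neighbourhood of an arbitrary curve $\theta^\circ$.

Let $v(\vartheta)$ be the variance of $P_\vartheta$ and $\dot v$ its gradient, so that $\sigma^2=v\circ\theta$. For $u\in\mathbb R^k$, a positive semidefinite matrix $S$ and a positive definite matrix $\Gamma$, put
$$\Phi(u,S,\Gamma)=\min_{a\in\mathbb R^k}\big\{(u-a)^\top S(u-a)+a^\top\Gamma a\big\}. \tag{2.1}$$
Call $S(x,\omega)$ a *spectrum* if it is positive semidefinite and constant on each of finitely many rectangles $J\times[\omega',\omega'')$, with $J$ dyadic and $0<\omega'<\omega''<\infty$, and is zero elsewhere. Define
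$$C^*=\sup\ \frac1\pi\int_0^1\!\!\int_0^\infty\Phi\Big(\dot v(\theta(x)),\,S(x,\omega),\,\{p(x)I(\theta(x))\}^{-1}\Big)\,d\omega\,dx. \tag{2.2}$$
The supremum is over $\theta=\theta^\circ+h\in\mathcal W$ and spectra $S$ such that
$$\|h_j^{(\beta)}\|^2+\frac1\pi\int_0^1\!\!\int_0^\infty\omega^{2\beta}S_{jj}(x,\omega)\,d\omega\,dx\le Q_j,\qquad j=1,\dots,k. \tag{2.3}$$
Since $\Phi\le\min(u^\top Su,u^\top\Gamma u)$, the constant $C^*$ is finite. It is positive if $\dot v\circ\theta^\circ$ is not identically zero.

**Theorem 1.** Assume (C1)–(C4) with $\tau>\tau_\beta$. Then
$$\lim_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\sup_{\theta\in\mathcal W}E\|\widehat\sigma^2-\sigma^2\|^2
=\lim_{n\to\infty}n^{\frac{2\beta}{2\beta+1}}\inf_{\widetilde\sigma^2}\sup_{\theta\in\mathcal W}E\|\widetilde\sigma^2-\sigma^2\|^2=C^*.$$
The infimum is over all estimators, including those that use the family, $p$ and $\mathcal W$. If $k=1$ and $v(\vartheta)=\vartheta$, then
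$$C^*=\sup_{\theta=\theta^\circ+h\in\mathcal W}\mathrm{Pin}\Big(Q_1-\|h^{(\beta)}\|^2,\ \int_0^1\frac{dx}{p(x)I(\theta(x))}\Big), \tag{2.4}$$
where
$$\mathrm{Pin}(Q,\Sigma)=\{(2\beta+1)Q\}^{\frac1{2\beta+1}}\Big\{\frac{\beta\Sigma}{\pi(\beta+1)}\Big\}^{\frac{2\beta}{2\beta+1}}.$$

**Remark 1.** Conditions (C2) and (C3) hold in every location-scale model whose error density has finite Fisher information for location and scale and satisfies $E|\varepsilon|^\tau<\infty$. For (C3), the derivatives of $\phi(m+\sigma\varepsilon)$ in $(m,\sigma)$ are locally dominated by $C\|\phi\|_*(1+|\varepsilon|)^\tau$. Condition (C3) also holds whenever $\vartheta\mapsto(1+|y|)^\tau f_\vartheta$ is $C^\beta$ in $L_1(\mu)$. Hence the theorem covers Student laws whose location, scale and degrees of freedom all vary with $x$, provided that the degrees of freedom exceed $\tau$. It also covers Poisson, negative binomial and gamma responses.

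**Remark 2.** Let $Y=\sigma(X)\varepsilon$, with $\varepsilon$ independent of $X$ and having density $f$, and take $\vartheta=\sigma^2$. Then $1/I(\vartheta)=\lambda_*^2\vartheta^2$, where $\lambda_*^2=4/E\{1+\varepsilon f'(\varepsilon)/f(\varepsilon)\}^2$. So $\lambda_*^2$ plays for $\widehat\sigma^2$ the role that $\bar\lambda^2$ and $\lambda^2$ play for the earlier methods.

| Error law | $\bar\lambda^2$ (squares) | $\lambda^2$ (logarithms) | $\lambda_*^2$ |
|---|---|---|---|
| normal | 2 | 4.93 | 2 |
| standardized $t_5$ | 8 | 5.43 | 3.2 |
| standardized $t_4$ | $\infty$ | 5.58 | 3.5 |

The lower bound in Theorem 1 applies to all estimators. Therefore no further device, such as the variance reduction of Cheng, Peng and Wu (2007), can lower the limiting maximum risk.

**Remark 3.** The limit is taken for each fixed family, and we do not claim uniformity over families. We also make no claim about risk at a single point, dependent data or small samples. The powers of $\log n$ in the construction were chosen to keep the proofs short.

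## 3 Estimation without a Parametric Family

Let $\|\cdot\|_\beta$ be the full norm of $W^\beta$, let $\tau>2$, and put
$$q=\min(\tau/2,2),\qquad\gamma=1-1/q.$$
We consider two larger models, each depending on a constant $A$.

**(C5)** For all $x$ and $x'$, $E(|Y|^\tau|X=x)\le A$ and $|m(x)-m(x')|\le A|x-x'|^{1/4}$. Moreover $\|\sigma^2\|_\beta\le A$.

**(C6)** $\|E\{\phi(Y)|X=\cdot\}\|_\beta\le A\|\phi\|_*$ for every $\phi\in C^\beta(\mathbb R)$ with $\|\phi\|_*<\infty$.

Under (C5) the shape of the conditional law may change arbitrarily with $x$. Under (C6) it changes smoothly, but need not lie in a finite-dimensional family.

**Theorem 2.** Assume (C1).

(a) Uniformly over (C5), $E\|\widehat\sigma^2-\sigma^2\|^2=O(n^{-2\beta\gamma/(\beta+\gamma)})$.

(b) If $\tau>\tau_\beta$, then uniformly over (C6), $E\|\widehat\sigma^2-\sigma^2\|^2=O(n^{-2\beta/(2\beta+1)})$.

For sufficiently large $A$, both rates are minimax.

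**Remark 4.** For $\tau_\beta<\tau<4$, the rate in (b) is strictly faster than the rate in (a). Thus the usual rate can survive an infinite fourth moment without independence of $\varepsilon$ and $X$. Smoothness of the conditional law is enough.

With four moments and a smooth mean, the efficiency in Theorem 1 costs nothing in the unstructured model, even in the constant.

**Theorem 3.** Assume (C1). Let $Q>0$ and $0<\Lambda\le2A^2$. Consider all conditional laws satisfying
$$\|m\|_\beta\le A,\quad\sigma^2\le A,\quad\|(\sigma^2)^{(\beta)}\|^2\le Q,\quad Var[\{Y-m(x)\}^2|X=x]\le\Lambda .$$
After multiplication by $n^{2\beta/(2\beta+1)}$, the maximum risk of $\widehat\sigma^2$ and the minimax risk over this class both converge to $\mathrm{Pin}(Q,\Lambda\int_0^1dx/p(x))$.

## 4 The Moment Condition and the Regression Function

The threshold in Theorem 1 cannot be lowered. We do not treat the boundary case $\tau=\tau_\beta$.

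**Theorem 4.** Assume (C1) and $2<\tau<\tau_\beta$, so that $\gamma<\beta/(2\beta+1)$. For every sequence of estimators $\widetilde\sigma^2$ there is a scale family satisfying (C2) and (C3) such that, at the constant scale $\theta\equiv1$,
$$\limsup_{n\to\infty}n^{2\gamma+\epsilon}E\|\widetilde\sigma^2-\sigma^2\|^2=\infty\qquad\text{for every }\epsilon>0.$$
If that family is known, risk $O(n^{-2\beta/(2\beta+1)})$ is attainable uniformly over each class $\mathcal W$.

To estimate $m$, repeat Steps 1–4 with $g(y,y')=y$, with $\chi_s(y)=\chi(2^{-s}y)$, and with truncation to $[-n,n]$. Call the result $\widehat m$.

**Theorem 5.** Assume (C1)–(C4) with $\tau>(2\beta+1)/(\beta+1)$. Then Theorem 1 holds for $\widehat m$ and $m$, with $v(\vartheta)$ now denoting the mean of $P_\vartheta$.

The response may have infinite variance in Theorem 5.

## 5 Proofs

Put $N=n^{1/(2\beta+1)}$, so that $N/n=N^{-2\beta}$. We use a partition of $[0,1]$ into $L$ dyadic cells $J$, and two small numbers $\delta$ and $\epsilon$. These stay fixed as $n\to\infty$. Constants $C$ and $c$ do not depend on $n$, $L$, $\delta$ or $\epsilon$, but $o(\cdot)$ and $O(\cdot)$ terms may depend on the last three.

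Write $e_{J,i}=e^\beta_{J,i}$ and $\Pi_t=\sum_J\Pi^\beta_{J,t}$. On a cell the weights in (1.2) become $L^{2\beta}\kappa_{\beta,i}$. Hence
$$\sum_{i\ge t}\langle u,e_{J,i}\rangle^2\le C(Lt)^{-2\beta}\int_J(u^{(\beta)})^2\qquad(t\ge\beta). \tag{5.1}$$

The space $W^\beta$ is an algebra. It embeds into the Hölder space of order $1/2$, and compactly into $C^{\beta-1}[0,1]$. The class $\mathcal W$ is bounded in $W^\beta$, so (C3), (C4) and the chain rule imply (C6) for some $A$. Taking $\phi(y)=y$, $y^2$ and $(1+y^2)^{\tau/2}$ shows that (C6) implies (C5), with a different $A$.

Let $\mathcal E$ be the event that every bin $B$ contains at least $(1-2/\ell)n\int_Bp$ points of the main sample and at least $\frac12n'\int_Bp$ points of each held-out group. Chernoff's bound gives $P(\mathcal E^c)\le Ce^{-c\ell^2}$. Let $E_X$ and $Var_X$ denote moments given all covariates. All bounds for them hold uniformly on $\mathcal E$.

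If $\|e\|=1$ and $e$ is supported on $J$, then $\sum_B(\int_Be)^2\le w$. Different bins are conditionally independent, so
$$Var_X\langle Z\psi,e\rangle\le\{1+o(1)\}\frac{\sup_{x\in J}Var\{\psi(Y)|X=x\}}{n\inf_Jp},\qquad
Var_X\langle Z\varphi,e\rangle\le\frac Cn\sup_{x,x'}E_{x,x'}\varphi^2. \tag{5.2}$$
Here $\varphi$ is a function of two responses, and $E_{x,x'}$ refers to independent responses at $x$ and $x'$.

**Lemma 1.** Under (C1) and (C5),
$$\big\{E\|\widehat\sigma^2-\sigma^2\|^2\big\}^{1/2}\le\Big[E\Big\{1_{\mathcal E}\min_{F\in\mathcal V}\|F-\sigma^2\|^2\Big\}\Big]^{1/2}+C\ell^4n^{-\gamma}.$$

**Proof.** Condition on the main sample and on all covariates, and suppose that $\mathcal E$ holds. Let $\Pi_{\mathcal V}$ be the projection onto $\mathcal V$. We have $E_{x,x'}|g|^q\le C$ and
$$E_{x,x'}g=\tfrac12\big[\sigma^2(x)+\sigma^2(x')+\{m(x)-m(x')\}^2\big]. \tag{5.3}$$
So the conditional mean of $Z^{(j)}g$ is uniformly within $Cw^{1/2}$ of $\sigma^2$.

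The centred part of $\Pi_{\mathcal V}Z^{(j)}g$ is a sum $\sum_i\xi_iu_i$ over at most $n'$ pairs. The $\xi_i$ are independent and centred, with bounded $q$th moments. For a pair in bin $B$ we have $u_i=\Pi_{\mathcal V}1_B/n_B$, where $n_B\ge cn'w$ is the number of pairs in that bin. The functions $w^{-1/2}1_B$ are orthonormal, so $\sum_i\|u_i\|^2\le C\dim\mathcal V/n'$. Symmetrization and Hölder's inequality give
$$E\Big\|\sum_i\xi_iu_i\Big\|^q\le2^qE\Big(\sum_i\xi_i^2\|u_i\|^2\Big)^{q/2}\le C\sum_i\|u_i\|^q\le C(\dim\mathcal V)^{q/2}(n')^{1-q}.$$

By Markov's inequality, each projection is within $\rho=C\ell^4n^{-\gamma}$ of $\Pi_{\mathcal V}\sigma^2$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\ell^2/8}$. In that case the selected ball has radius at most $2\rho$ and contains one of these good projections. Its centre is therefore within $3\rho$ of $\Pi_{\mathcal V}\sigma^2$.

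Truncation adds at most $1/n$ to the error. The exceptional events, including $\mathcal E^c$, contribute at most $Cn^2e^{-c\ell^2}$ to the risk. $\square$

The next lemma estimates the low frequencies of $\sigma^2$ in spite of heavy tails.

**Lemma 2.** Assume (C1), (C6) and $\tau>\tau_\beta$. Let $0<\delta\le1$, and let $t\in\mathcal T$ satisfy $t\sim\delta N/(\pi L)$. There is an $F_0\in\mathcal V$, lying in the range of $\Pi_t$, such that uniformly over (C6)
$$E_X\|F_0-\Pi_t\sigma^2\|^2\le\{\eta(\delta)+o(1)\}N^{-2\beta}.$$
The function $\eta$ is finite, does not depend on $L$, and tends to zero as $\delta\to0$.

**Proof.** Put $D_s=\chi_s-\chi_{s-1}$. Then
$$g_s(y,y')=g(y,y')\{D_s(y)\chi_s(y')+\chi_{s-1}(y)D_s(y')\}.$$
This is a linear combination of six products of a function of $y$ and a function of $y'$. In each product one factor has the form $y^iD_s(y)$ with $i\le2$, and its $*$-norm is at most $C2^{s(2-\tau)/2}\le C2^{-s(q-1)}$. The other factor has bounded $*$-norm.

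Let $v_s(x)=E_{x,x}g_s$, so that $\sum_sv_s=\sigma^2$. By (C6) and the properties of $W^\beta$,
$$\|v_s\|_\beta\le C2^{-s(q-1)},\qquad\|E_XZg_s-v_s\|\le C2^{-s(q-1)}w^{1/2}. \tag{5.4}$$
Also $|g_s|\le C2^s$. For $s\ge1$, $g_s$ vanishes unless $\max(|y|,|y'|)\ge2^{(s-1)/2}$. Hence $E_{x,x'}g_s^2\le C2^{s(2-q)}$.

Let $N_s=(n2^{-sq})^{1/(2\beta+1)}$, and let $s_*\le2\ell$ be the largest $s$ with $N_s\ge\ell$. Let $t(s)$ be the largest element of $\mathcal T$ not exceeding $\min(t,N_s/L)$. Define
$$F_0=\sum_{s\le s_*}\Pi_{t(s)}Zg_s.$$
The condition $\tau>\tau_\beta$ means that $c_0=q\{\gamma-\beta/(2\beta+1)\}$ is positive. Direct calculation gives
$$\{N_s2^{s(2-q)}/n\}^{1/2}=2^{-s(q-1)}N_s^{-\beta}=2^{-c_0s}N^{-\beta}.$$

For large $n$ we have $t(s)\ge\beta$ and $Lt(s)\le\min(\delta N,N_s)$. By (5.2), the centred part of the $s$th summand has root mean square norm at most
$$CN^{-\beta}\min\{\delta^{1/2}2^{s(1-q/2)},\,2^{-c_0s}\}. \tag{5.5}$$
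The bias $(\Pi_t-\Pi_{t(s)})v_s$ is zero unless $t(s)<t$. In that case $N_s/2\le Lt(s)\le N_s\le\delta N$, so (5.1) and (5.4) bound its norm by (5.5) as well.

The binning errors in (5.4) sum to at most $Cw^{1/2}=o(N^{-\beta})$. Finally,
$$\sum_{s>s_*}\|v_s\|\le C(\ell^{2\beta+1}/n)^\gamma=o(N^{-\beta}).$$
Minkowski's inequality proves the claim with $\eta(\delta)=C[\sum_{s\ge0}\min\{\delta^{1/2}2^s,2^{-c_0s}\}]^2$. This tends to zero by dominated convergence. $\square$

At high frequencies a smooth function of $\theta$ behaves like a linear one. This is why an approximate score is enough.

**Lemma 3.** Let $\theta_n\to\theta$ weakly in $W^\beta$, with values in a compact subset of an open set on which the real function $G$ is $C^\beta$. Put $\Delta_n=\theta_n-\theta$. Suppose that $|\dot G(\theta(x))-u|\le\epsilon$ on $J$, and let $t\sim\delta N/(\pi L)$. Then
$$\sum_{i\ge t}\langle G\circ\theta_n-u^\top\Delta_n,e_{J,i}\rangle^2\le C(\delta N)^{-2\beta}\Big\{\epsilon^2\int_J|\Delta_n^{(\beta)}|^2+o(1)\Big\}.$$

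**Proof.** The derivatives of $\theta_n$ of order less than $\beta$ converge uniformly. By the chain rule, $(G\circ\theta_n)^{(\beta)}$ equals $\dot G(\theta_n)^\top\theta_n^{(\beta)}$ plus a continuous function of these lower derivatives. Hence $R_n=G\circ\theta_n-G\circ\theta-u^\top\Delta_n$ satisfies
$$R_n^{(\beta)}=\{\dot G(\theta)-u\}^\top\Delta_n^{(\beta)}+o(1)\qquad\text{in }L_2(J).$$
Apply (5.1) to $R_n$. The fixed function $G\circ\theta$ contributes $o(N^{-2\beta})$, because the tail of its convergent series (1.2) tends to zero. $\square$

**Proof of Theorem 1.** We first record some properties of $\Phi$. Solving (2.1) gives
$$\Phi(u,S,\Gamma)=u^\top S^{1/2}\big(\mathrm{Id}+S^{1/2}\Gamma^{-1}S^{1/2}\big)^{-1}S^{1/2}u. \tag{5.6}$$
The minimizer satisfies $a^\top\Gamma a\le u^\top\Gamma u$. For positive $b$ and $b'$ we have $\Phi(u,bS,b'\Gamma)\le\max(b,b')\Phi(u,S,\Gamma)$. Moreover $\Phi^{1/2}$ is a seminorm in $u$, bounded by $(u^\top\Gamma u)^{1/2}$, and $\Phi$ is increasing in $\Gamma$. It follows that $\Phi$ is continuous in $(u,\Gamma)$, uniformly in $S$.

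*Upper bound.* Choose a subsequence and curves $\theta_n=\theta^\circ+h_n\in\mathcal W$ along which the normalized risk of $\widehat\sigma^2$ tends to the upper limit of the normalized maximum risk. Passing to a further subsequence, let $h_n\to h$ weakly in $W^\beta$. Then $\theta=\theta^\circ+h\in\mathcal W$, and $\Delta_n=h_n-h$ satisfies
$$\|h_j^{(\beta)}\|^2+\|\Delta_{n,j}^{(\beta)}\|^2\le Q_j+o(1). \tag{5.7}$$
Put $u(x)=\dot v(\theta(x))$ and $\Gamma(x)=\{p(x)I(\theta(x))\}^{-1}$. Let $u_J$ and $\Gamma_J$ be their values at the left endpoint $x_J$ of $J$. Fix $\delta,\epsilon\in(0,1)$.

We begin by choosing a transformation for each cell. Let $\dot l_\vartheta$ denote the score. For a bounded vector function $\psi$, the Jacobian of $G(\vartheta)=E_\vartheta\psi$ is $E_\vartheta(\psi\dot l_\vartheta^\top)$. The function $\psi^*=I(\vartheta)^{-1}\dot l_\vartheta$ satisfies $E_\vartheta(\psi^*\dot l_\vartheta^\top)=\mathrm{Id}$ and has covariance $I(\vartheta)^{-1}$. Polynomials in $\arctan y$ are dense in $L_2(P_\vartheta)$, so they approximate $\psi^*$ at each $\vartheta=\theta(x)$.

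By continuity and compactness of $[0,1]$, for every sufficiently large $L$ each cell has a vector $\psi_J$ of such polynomials satisfying, on the closure of $J$,
$$\|\dot G_J(\theta(x))-\mathrm{Id}\|\le\epsilon,\qquad Cov_{\theta(x)}(\psi_J)\prec(1+\epsilon)\big(\inf_Jp\big)\Gamma_J. \tag{5.8}$$
Here $G_J(\vartheta)=E_\vartheta\psi_J$, which is $C^\beta$ by (C3). The second inequality also holds at $\theta_n(x)$ for large $n$. We take $L$ so large that, in addition, for all $x\in J$ and all $S$,
$$|u(x)-u_J|\le\epsilon,\qquad|\Phi(u(x),S,\Gamma(x))-\Phi(u_J,S,\Gamma_J)|\le\epsilon\delta. \tag{5.9}$$

Next choose $\delta=\omega_0<\dots<\omega_R=1/\delta$ with $\omega_r/\omega_{r-1}\le1+\epsilon$. Choose $t_r\in\mathcal T$ with $t_r\sim\omega_rN/(\pi L)$, and let $\mathcal B_r=\{i:t_{r-1}\le i<t_r\}$. Then
$$|\mathcal B_r|\sim(\omega_r-\omega_{r-1})N/(\pi L). \tag{5.10}$$
Put
$$\Delta_{J,i}=\langle\Delta_n,e_{J,i}\rangle\in\mathbb R^k,\qquad S_{J,r}=\frac n{|\mathcal B_r|}\sum_{i\in\mathcal B_r}\Delta_{J,i}\Delta_{J,i}^\top.$$
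Let $S_n$ be the spectrum equal to $S_{J,r}$ on $J\times[\omega_{r-1},\omega_r)$. By (1.2), (5.10) and $N^{2\beta+1}=n$,
$$\|\Delta_{n,j}^{(\beta)}\|^2\ge\{1-o(1)\}(1+\epsilon)^{-2\beta}\frac1\pi\iint\omega^{2\beta}(S_n)_{jj}\,d\omega\,dx.$$
So the finitely many matrices $S_{J,r}$ are bounded, and $S_n\to S$ along a further subsequence. By (5.7), the pair $(\theta,(1+\epsilon)^{-2\beta}S)$ satisfies (2.3). With (5.9) and (5.10), this gives
$$\limsup\frac1N\sum_{J,r}|\mathcal B_r|\,\Phi(u_J,S_{J,r},\Gamma_J)\le(1+\epsilon)^{2\beta}C^*+\epsilon. \tag{5.11}$$

Let $a_{J,r}$ attain $\Phi(u_J,S_{J,r},\Gamma_J)$. These vectors are nonrandom and bounded by $C$. With $F_0$ from Lemma 2 for $t=t_0$, define
$$F=F_0+\sum_{J,r}\sum_{i\in\mathcal B_r}\big\langle Z(a_{J,r}^\top\psi_J),e_{J,i}\big\rangle e_{J,i}.$$
For large $n$ we have $F\in\mathcal V$. We bound its distance from $\sigma_n^2=v\circ\theta_n$ in three orthogonal parts. The indices $i<t_0$ contribute at most $\{\eta(\delta)+o(1)\}N^{-2\beta}$, by Lemma 2. The indices $i\ge t_R$ contribute at most $C\delta^{2\beta}N^{-2\beta}$, by (5.1).

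For $i\in\mathcal B_r$ write
$$\langle F-\sigma_n^2,e_{J,i}\rangle=(a_{J,r}-u_J)^\top\Delta_{J,i}+\nu_{J,i}+\rho_{J,i},$$
where $E_X\nu_{J,i}=0$ and
$$\rho_{J,i}=a_{J,r}^\top\langle E_XZ\psi_J-G_J\circ\theta_n,e_{J,i}\rangle+a_{J,r}^\top\langle G_J\circ\theta_n-\Delta_n,e_{J,i}\rangle-\langle v\circ\theta_n-u_J^\top\Delta_n,e_{J,i}\rangle.$$
The squares of the first term sum to $O(w)=o(N^{-2\beta})$, by Bessel's inequality and Hölder continuity. Lemma 3 applies to each coordinate of the second term and to the third term. Summing over cells and bands,
$$\sum\rho_{J,i}^2\le C(\delta N)^{-2\beta}\{\epsilon^2+o(1)\}.$$
By (5.2) and (5.8), $E_X\nu_{J,i}^2\le(1+2\epsilon)a_{J,r}^\top\Gamma_Ja_{J,r}/n$ for large $n$. Therefore
$$\sum_{i\in\mathcal B_r}E_X\big\{(a_{J,r}-u_J)^\top\Delta_{J,i}+\nu_{J,i}\big\}^2\le(1+2\epsilon)\frac{|\mathcal B_r|}n\Phi(u_J,S_{J,r},\Gamma_J).$$

The remainder in Lemma 1 is $o(N^{-\beta})$, because $\gamma>\beta/(2\beta+1)$. By Lemma 1, (5.11) and Minkowski's inequality, the limit of the normalized risk is at most
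$$\eta(\delta)+C\delta^{2\beta}+\Big(\big[(1+2\epsilon)\{(1+\epsilon)^{2\beta}C^*+\epsilon\}\big]^{1/2}+C\epsilon\delta^{-\beta}\Big)^2.$$
Letting $\epsilon\to0$ and then $\delta\to0$ gives the upper bound $C^*$.

*Lower bound.* Fix $\theta=\theta^\circ+h$ and $S$ satisfying (2.3). Constants may now depend on them. Multiplying $h$ and $S$ by a number slightly less than one changes the integral in (2.2) arbitrarily little. So we may assume that (2.3) is strict and that $h$ takes values in the interior of $K$.

Define $u_J$ and $\Gamma_J$ as above, and take $L$ large depending on $\epsilon$. Let $S_{J,r}$ be the value of $S$ on $J\times[\omega_{r-1},\omega_r)$, for a suitable finite partition of the frequency axis. Put $\mathcal B_r=\{i:\omega_{r-1}\le\pi Li/N<\omega_r\}$.

Let $\zeta$ be smooth with compact support in $(0,1)$, with $0\le\zeta\le1$ and $\int\zeta\ge1-\epsilon$. Put $\zeta_J(x)=\zeta\{L(x-x_J)\}$ and $s_{J,i}(x)=\sqrt{2L}\sin\{\pi Li(x-x_J)\}1_J(x)$. Consider the random curve $\theta+\xi$, where
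$$\xi=n^{-1/2}\sum_{J,r}\sum_{i\in\mathcal B_r}S_{J,r}^{1/2}z_{J,i}\,\zeta_Js_{J,i}.$$
The coordinates of the vectors $z_{J,i}\in\mathbb R^k$ are independent. Each has a smooth compactly supported density with mean zero, variance one and Fisher information at most $1+\epsilon$. Such a density is obtained by smoothly truncating the square root of the normal density and rescaling.

Uniformly in $z$, we have $\sup|\xi|=O(Nn^{-1/2})\to0$. Leibniz's rule and orthogonality give
$$\|\xi_j^{(\beta)}\|\le\Big\{\frac1n\sum_{J,r}\sum_{i\in\mathcal B_r}(\pi Li)^{2\beta}(S_{J,r}^{1/2}z_{J,i})_j^2\Big\}^{1/2}+O(1/N).$$
The expression in braces is a sum of $O(N)$ independent terms of size $O(1/N)$. Its mean tends to $\pi^{-1}\iint\omega^{2\beta}S_{jj}$. Also $\langle h_j^{(\beta)},\xi_j^{(\beta)}\rangle\to0$ uniformly in $z$, as one sees by approximating $h_j^{(\beta)}$ by a smooth function and integrating by parts. By Hoeffding's inequality, $\theta+\xi\in\mathcal W$ except with prior probability exponentially small in $N$.

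We may restrict attention to uniformly bounded estimators. The minimax risk is then at least the Bayes risk minus $o(N/n)$.

Put $T=\langle v\circ(\theta+\xi),s_{J,i}\rangle$. Let $\nabla T$ and $\mathcal I$ be its gradient and the Fisher information of the sample, both with respect to $z_{J,i}$. The van Trees inequality (Gill and Levit, 1995) states that every bounded estimator $\widetilde T$ satisfies
$$E(\widetilde T-T)^2\ge(E\nabla T)^\top\{E\mathcal I+(1+\epsilon)\mathrm{Id}\}^{-1}(E\nabla T),$$
where expectations include the prior. Under (C2) it follows by integration by parts in $z_{J,i}$ and the Cauchy–Schwarz inequality.

For large $L$ and $n$,
$$\mathcal I=S_{J,r}^{1/2}\Big\{\int\zeta_J^2s_{J,i}^2\,p\,I(\theta+\xi)\,dx\Big\}S_{J,r}^{1/2}\preceq(1+\epsilon)S_{J,r}^{1/2}\Gamma_J^{-1}S_{J,r}^{1/2}.$$
Moreover $E\nabla T=n^{-1/2}S_{J,r}^{1/2}\bar u$, where $\bar u=E\int\dot v(\theta+\xi)\zeta_Js_{J,i}^2\,dx$. Since $\int(1-\zeta_J)s_{J,i}^2\le2\epsilon$, we have $|\bar u-u_J|\le C\epsilon$. By (5.6),
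$$E(\widetilde T-T)^2\ge\frac{\Phi(\bar u,S_{J,r},\Gamma_J)}{n(1+\epsilon)}\ge\frac{\Phi(u_J,S_{J,r},\Gamma_J)-C\epsilon}n.$$
The $s_{J,i}$ are orthonormal, so Bessel's inequality allows us to add these bounds. Use (5.10), let $n\to\infty$, then $L\to\infty$, and then $\epsilon\to0$. The lower limit of the normalized minimax risk is at least the integral in (2.2). Taking the supremum gives $C^*$.

*Formula (2.4).* Let $\Gamma(x)$ be continuous and positive, and put $\Sigma=\int\Gamma$. Suppose that $\pi^{-1}\iint\omega^{2\beta}S\le Q$, where $Q>0$; the case $Q=0$ is trivial. Define $\bar\omega$ by
$$Q=\frac{\Sigma\beta\,\bar\omega^{2\beta+1}}{\pi(\beta+1)(2\beta+1)}.$$
Taking $a=\{1-(\omega/\bar\omega)^\beta\}_+$ in (2.1) gives $\Phi(1,S,\Gamma)\le(\omega/\bar\omega)^{2\beta}S+a^2\Gamma$. Hence
$$\frac1\pi\iint\Phi(1,S,\Gamma)\le\frac{\Sigma\beta\bar\omega}{\pi(\beta+1)}=\mathrm{Pin}(Q,\Sigma). \tag{5.12}$$
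Equality holds for $S=\Gamma(x)\{(\bar\omega/\omega)^\beta-1\}_+$, which is an increasing limit of spectra almost everywhere. This proves (2.4). $\square$

**Proof of Theorem 2.** Take $L=1$. The bound in (b) follows from Lemma 1, Lemma 2 with $\delta=1$, and (5.1).

For (a), put $\rho=n^{-\beta\gamma/(\beta+\gamma)}$. Choose $t\in\mathcal T$ with $t\asymp\rho^{-1/\beta}$, and $s_*\le2\ell$ with $2^{s_*}\asymp\rho^{-1/(q-1)}$. Let
$$g^*(y,y')=\sum_{s\le s_*}g_s(y,y')=g(y,y')\chi_{s_*}(y)\chi_{s_*}(y').$$
The moment bound gives $E_{x,x'}|g-g^*|\le C2^{-s_*(q-1)}$ and $E_{x,x'}(g^*)^2\le C2^{s_*(2-q)}$. By (5.1)–(5.3),
$$E_X\|\Pi_tZg^*-\sigma^2\|^2\le C\big\{t^{-2\beta}+2^{-2s_*(q-1)}+w+t2^{s_*(2-q)}/n\big\}\le C\rho^2.$$
Since $\ell^4n^{-\gamma}=o(\rho)$, Lemma 1 gives the bound in (a).

The lower bounds in (b), and in (a) for $\tau\ge4$, follow from Theorem 1 for the family $N(0,\vartheta)$.

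For $\tau<4$, let $h=1/\lceil n^{\gamma/(\beta+\gamma)}\rceil$. Let $b$ be a nonzero smooth function supported in $(0,1)$ with $0\le b\le1/(2\sup p)$. For $z\in\{0,1\}^{1/h}$ put $\alpha(x)=(nh)^{-1}\sum_{j=0}^{1/h-1}z_jb(x/h-j)$, and take the conditional law
$$\{1-\alpha(x)\}N(0,1)+\alpha(x)N\big(0,1+(nh)^{1/q}\big).$$
Its $\tau$th moment is bounded. Its variance is $1+(nh)^{-\gamma}\sum_jz_jb(x/h-j)$, and $(nh)^{-\gamma}\asymp h^\beta$. So (C5) holds for large $A$. Changing one $z_j$ changes the law of the sample by at most $1/2$ in total variation. Assouad's lemma gives a risk of at least $ch^{2\beta}\asymp\rho^2$. $\square$

**Proof of Theorem 3.** The class satisfies (C5) with $\tau=4$ and some constant, so Lemma 1 applies. We follow the upper bound in Theorem 1.

Choose a least favourable sequence with $(m_n,\sigma_n^2)\to(m,\sigma^2)$ weakly in $W^\beta$. Take the scalar quantities $\Delta_n=\sigma_n^2-\sigma^2$, $u_J=1$ and $\Gamma(x)=\Lambda/p(x)$. Then $\|\Delta_n^{(\beta)}\|^2\le Q+o(1)$. In place of Lemma 2 use $F_0=\Pi_{t_0}Zg$. By (5.2) and (5.3),
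$$E_X\|F_0-\Pi_{t_0}\sigma_n^2\|^2\le\{C\delta+o(1)\}N^{-2\beta}.$$

Use $\psi_J(y)=\{y-m(x_J)\}^2$, which is a linear combination of our transformations. Its regression function is $G_J(m_n,\sigma_n^2)$, where $G_J(a,b)=b+\{a-m(x_J)\}^2$. For large $L$, the gradient of $G_J$ at $(m(x),\sigma^2(x))$ is within $\epsilon$ of $(0,1)$ on $J$. Lemma 3, applied to the curves $(m_n,\sigma_n^2)$, gives the same bound for $\sum\rho_{J,i}^2$ as before.

The conditional standard deviation of $\psi_J(Y)$ is at most $\Lambda^{1/2}+2A^{1/2}|m_n(x)-m(x_J)|$. So the covariance bound in (5.8) holds for large $L$ and $n$. The remaining steps are unchanged, and (5.12) bounds the resulting integral by $\mathrm{Pin}(Q,\Lambda\int1/p)$.

For the lower bound put $\vartheta_1=(\Lambda/2)^{1/2}$. The class contains the model $N(0,\theta(x))$ with $\theta^\circ=3\vartheta_1/4$, $K=[-\vartheta_1/4,\vartheta_1/4]$ and $Q_1=Q$. Since $1/I(\vartheta_1)=\Lambda$, taking $h\equiv\vartheta_1/4$ in (2.4) gives the same constant. $\square$

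**Proof of Theorem 4.** For $j\ge1$ put $n_j=2^{j^2}$, $\alpha_j=1/(2n_j)$ and $T_j=(2^{-j}n_j)^{2/\tau}$. For $z\in\{0,1\}^{\mathbb N}$ let
$$F_z=\Big(1-\sum_jz_j\alpha_j\Big)N(0,1)+\sum_jz_j\alpha_jN(0,1+T_j).$$
This law has a finite $\tau$th moment. By convexity it has finite Fisher information for scale. So its scale family satisfies (C2) and (C3).

Let $Y$ have law $F_z$ and be independent of $X$. Changing $z_j$ changes the variance by $\alpha_jT_j=n_j^{-\gamma-o(1)}$. It changes the law of $n_j$ observations by at most $1/2$ in total variation. Hence, if the $z_j$ are independent fair bits, the average over $z$ of
$$P_z\big(\|\widetilde\sigma^2_{n_j}-\sigma^2\|\ge\alpha_jT_j/2\big)$$
is at least $1/4$. By the reverse Fatou lemma, for some $z$ these probabilities have upper limit at least $1/4$. This proves the first claim.

If the family is known, the function $G(\vartheta)=E_\vartheta e^{-Y^2}$ is known and smooth, with strictly negative derivative. By (5.1) and (5.2), $\Pi_NZe^{-y^2}$ estimates $G\circ\theta$ with risk $O(N^{-2\beta})$. Truncate it to the image under $G$ of the compact interval of possible scales. Applying the Lipschitz map $v\circ G^{-1}$ proves the second claim. $\square$

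**Proof of Theorem 5.** Now put $q=\min(\tau,2)$ and $\gamma=1-1/q$. Again $\gamma>\beta/(2\beta+1)$, and (C6) holds.

The proof of Lemma 1 uses only three facts: the target is bounded, $E_{x,x'}|g|^q\le C$, and $E_{x,x'}g$ is within $Cw^{1/2}$ of the target on each bin. These hold for $g(y,y')=y$ and the target $m$.

In Lemma 2 we now have $\|y^iD_s\|_*\le C2^{s(1-\tau)}\le C2^{-s(q-1)}$ for $i\le1$, and $E_{x,x'}g_s^2\le C2^{s(2-\tau)}\le C2^{s(2-q)}$. So that lemma also holds with $m$ in place of $\sigma^2$.

Apart from these two lemmas, the proof of Theorem 1 uses only that $v$ is $C^\beta$, which follows from (C3). $\square$
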